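# Exponentially Many Plateaux in Gradient Descent Training of ReLU Networks: Enumeration, Construction and Limits of Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training loss of a neural network often falls like a staircase. For univariate two-layer ReLU networks, Ainsworth and Shin identified the flat parts, or plateaux, with periods of constant activation pattern. They also proposed Active Neuron Least Squares (ANLS), a method that changes the pattern at every iteration. We ask how many steps the staircase can have.

For width $n$ and $m\ge 24n$ data, we prove that the largest possible number of plateaux lies between $(m/12n)^n$ and $(3m/n)^n$, however long and flat the plateaux are required to be. The lower bound holds on an open set of initializations. It extends to gradient descent with a small learning rate and to networks whose inner weights are also trained. The same construction forces ANLS to take at least $(m/12n)^n$ iterations on integer data of polynomial bit length. In particular, ANLS is not a polynomial-time algorithm.

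## 1. Introduction

Gradient descent training frequently alternates between long periods of stagnation and short bursts of progress [7, 13]. Ainsworth and Shin [1] analyzed this plateau phenomenon for univariate two-layer ReLU networks. They showed that, while no bias crosses a data point, the loss decays towards an asymptote determined by local least squares lines. This led them to ANLS, which at each iteration moves one bias across one data point and refits the outer coefficients.

The cost of training depends on the number of plateaux as well as on their lengths. The number matters especially for ANLS, since leaving each plateau quickly is of little help if there are too many. One might expect it to be small. There are only $n$ biases and $m$ data points on a line, and if each bias crossed each point a bounded number of times there would be $O(mn)$ plateaux.

Detailed descriptions of staircases for ReLU networks are available for special data, such as orthogonal inputs [2, 14], where each drop fits an additional group of points. For diagonal linear networks in dimension $d$, Pesme and Flammarion [12] bound the number of jumps between saddles by $2^d$. Du et al. [5] construct objective functions on which gradient descent needs exponential time to pass a linear number of saddles. We know of no earlier lower bound, superlinear in $m+n$, on the number of plateaux of a ReLU network, and of no worst-case analysis of ANLS.

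Our main findings are the following:

- The largest number of plateaux is $(\Theta(m/n))^n$, which determines it up to an absolute constant in the base. Already $17n+1$ data can produce $2^n$ plateaux (Theorem 3.1).
- The lower bound persists for discrete gradient descent and when all three groups of network parameters are trained (Theorem 3.2).
- ANLS obeys the same lower bound, on integer data of polynomial bit length (Theorem 4.1).

The proofs make the biases count like the wheels of an odometer. The closest precedents are the exponential examples for the Lasso path [9], for Lloyd's method [15], and for the Hartigan–Wong method on the line [10]. The last of these uses a specially chosen order of moves, whereas ANLS always takes the best move. From [10, 15] we take the idea of a chain of gadgets of increasing size, each of which restarts its smaller neighbour. Controlling a steepest local search through moves of very small gain is an idea from [3, 8]. Letting the outer coefficients relax much faster than the biases is the two-timescale regime of [11]. The new ingredient is a gadget that realizes a wheel with $q$ positions using a single neuron and $O(q)$ data. This economy is what makes the two bounds match.

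Section 2 describes the model and proves the upper bound. Section 3 presents the results on gradient flow together with the construction, and Section 4 treats ANLS. The longer proofs are in the appendices.

## 2. Model Problem

Let $\phi(x)=\max\{x,0\}$. Given data $\{(x_k,y_k)\}_{k=1}^m$ with $x_1<\dots<x_m$, we follow [1] and consider
$$
f(x)=\sum_{j=1}^n c_j\phi(x-b_j),\qquad r_k=f(x_k)-y_k,\qquad \mathcal L(\mathbf b,\mathbf c)=\frac12\sum_{k=1}^m r_k^2 .
$$
A *trajectory* of the gradient flow is a locally absolutely continuous function that satisfies, for almost every $t$,
$$
\dot b_j=c_j\sum_k\chi_{jk}r_k,\qquad \dot c_j=-\sum_k r_k\,\phi(x_k-b_j). \tag{2.1}
$$
Here $\chi_{jk}=1$ if $x_k>b_j$, $\chi_{jk}=0$ if $x_k<b_j$, and $\chi_{jk}\in[0,1]$ otherwise. This includes all the Filippov solutions used in [1].

Since $\dot b_j=0$ almost everywhere on the set of times at which $b_j=x_k$, the chain rule gives
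$$
\dot{\mathcal L}=-\|\dot{\mathbf b}\|^2-\|\dot{\mathbf c}\|^2 . \tag{2.2}
$$
Thus the parameters move by at most $\sqrt{t\mathcal L(0)}$ in time $t$, and trajectories exist for all $t\ge0$. We set $\mathcal L(t)=\mathcal L(0)$ for $t<0$.

Let $U_l$ be the set of inputs that exceed exactly $l$ biases. The *activation pattern* is $(|U_0|,\dots,|U_n|)$. Let $V\subset\mathbb R^m$ consist of the vectors that vanish on $U_0$ and are affine in $x$ on each $U_l$. The asymptote found in [1] is $Q_0=\frac12\operatorname{dist}(\mathbf y,V)^2$, which depends only on the pattern. The vector of predictions lies in $V$, so
$$
\mathcal L-Q_0=\tfrac12\|\Pi_V\mathbf r\|^2\ge0, \tag{2.3}
$$
where $\Pi_V$ is the orthogonal projection onto $V$.

A period of constant pattern need not look like a step of a staircase. We count only periods that are long, lie close to their asymptote, and have a sharp drop on each side.

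**Definition 2.1.** Let $0<\varepsilon\le1$. An interval $[t_-,t_+]$ is an *$\varepsilon$-plateau* if $t_+-t_->1/\varepsilon$, no bias touches an input during it, and
$$
\mathcal L(t_-)-Q_0<\varepsilon\min\big\{\mathcal L(t_--1)-\mathcal L(t_-),\ \mathcal L(t_+)-\mathcal L(t_++1)\big\}.
$$
Let $P_\varepsilon(n,m)$ be the supremum, over all data sets of size $m$ and all trajectories of width $n$, of the number of pairwise disjoint $\varepsilon$-plateaux.

**Proposition 2.2.** $P_\varepsilon(n,m)\le\binom{m+n}{n}$.

*Proof.* For an $\varepsilon$-plateau we have
$$
\mathcal L(t_++1)<\mathcal L(t_+)-\big(\mathcal L(t_-)-Q_0\big)\le Q_0 .
$$
By (2.2) and (2.3), its pattern never occurs after time $t_++1$. Every later disjoint plateau extends beyond that time, so it has a different pattern. There are $\binom{m+n}{n}$ patterns. ∎

## 3. Gradient Flow Analysis

### 3.1. Number of Plateaux

Proposition 2.2 uses almost nothing about the dynamics. It is nevertheless sharp up to the constant in the base.

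**Theorem 3.1.** *Let $n,q\ge1$ be integers, $m\ge(6q+5)n+1$, $0<\varepsilon\le1$ and $R>0$. There exist $m$ data and nonempty open intervals $I_1,\dots,I_n$ such that every trajectory with $b_j(0)\in I_j$ for all $j$ and $\|\mathbf c(0)\|<R$ has at least $q^n$ pairwise disjoint $\varepsilon$-plateaux. Consequently, for $m\ge24n$,*
$$
\Big(\frac{m}{12n}\Big)^n\le P_\varepsilon(n,m)\le\Big(\frac{3m}{n}\Big)^n .
$$

*Proof.* See Appendix C. ∎

The number of data does not depend on $\varepsilon$, and the examples have more data than parameters. The initializations form an open set, so they have positive probability under any nondegenerate Gaussian initialization. With $q=2$, the first bias passes one and the same input at least $2^{n-1}$ times.

The result depends neither on continuous time nor on fixing the inner weights.

**Theorem 3.2.** *Let $n,q,m,\varepsilon,R$ be as in Theorem 3.1.*

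*(a) For the data and any initialization in Theorem 3.1, gradient descent with any sufficiently small constant learning rate $\alpha$ has $q^n$ disjoint $\varepsilon$-plateaux. Here the $k$-th iterate is placed at time $k\alpha$ and the iterates are interpolated linearly.*

*(b) Consider gradient flow on all $3n$ parameters of $\sum_j\tilde c_j\phi(w_jx-\tilde b_j)$. There exist $m$ data and a nonempty open set of initializations from which every trajectory keeps all $w_j>0$ and has $q^n$ disjoint $\varepsilon$-plateaux. Here the knots $\tilde b_j/w_j$ play the role of the biases.*

*Proof.* See Appendix D. ∎

The data will consist of $n$ clusters, each containing one bias and $q$ narrow gaps called *gates*. While all the biases to its right are in gates, a bias advances through its own cluster and is delayed at each gate. When the next bias to the right travels between two gates, it is driven back to its starting point. Every combination of gates is therefore visited.

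### 3.2. A Prototype Cluster

Fix $n$ and $q$, and put
$$
M=6q+5,\qquad K=5M^2,\qquad \kappa=4M^2K^2,\qquad \bar T=(4M\kappa)^n .
$$
Let $\xi_1\le\dots\le\xi_M$ be the nodes
$$
-2M^2,\ -1,\ 0,\quad 1,1,1,\quad 2,2,2,\quad\dots,\quad 2q,2q,2q,\quad 2q+1,\ 2q+2 .
$$
We call $[\xi_p,\xi_{p+1}]$ *gap $p$*. The *inner* gaps $3\le p\le M-2$ cover $J=[0,2q+1]$. Gaps $2$ and $M-1$ are the *left wall* and the *right wall*. Put $J^+=[-\frac12,2q+\frac32]$.

A position $\beta$ is always paired with the index $p$ of a gap containing it. If there are several such gaps, statements are meant for each choice.

Define
$$
A(\beta)=\sum_k\phi(\beta-\xi_k),\qquad B(\beta)=\sum_k\phi(\xi_k-\beta).
$$
For each $j$ we choose labels $\bar\eta_{j1},\dots,\bar\eta_{jM}$ that sum to zero and agree at repeated nodes. Such labels are determined by the values of
$$
G_j(\beta)=\sum_k\bar\eta_{jk}\,\phi(\beta-\xi_k)
$$
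at $-1,0,\dots,2q+2$, and these values can be prescribed freely. We prescribe them as follows:

- For $j=1$, take $G_1=0$ on $J$ and $G_1(-1)=G_1(2q+2)=-4\bar T$.
- For $j\ge2$, take $G_j=G$, where $\Omega:=-G-AB/M$ equals $0$ at the even integers of $J$, equals $M$ at the odd integers of $J$, and equals $4\bar T$ at $-1$ and $2q+2$.

On gap $p$, define the *force*
$$
g_j(\beta,T)=\sum_{k\le p}\bar\eta_{jk}+\pi_j\big(B(\beta)-T\big),\qquad \pi_1=1,\quad \pi_j=p/M\ \ (j\ge2). \tag{3.1}
$$
Given positions $\beta_1,\dots,\beta_n$, define the *signals*
$$
T_n=0,\qquad T_{j-1}=\kappa\Big(\Omega(\beta_j)+\frac{A(\beta_j)}{M}\,T_j\Big),\quad 2\le j\le n. \tag{3.2}
$$
Note that $T_j$ depends only on $\beta_{j+1},\dots,\beta_n$.

**Lemma 3.3.** *Let $\beta_{j+1},\dots,\beta_n\in J$ and $D_j=\max_{l>j}\operatorname{dist}(\beta_l,2\mathbb Z)$, with $D_n=0$. Then:*

1. *$\kappa D_j\le T_j\le\min\{\bar T,\,CD_j\}$, where $C$ depends only on $n$ and $q$.*
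2. *On inner gaps, $1\le g_j(\beta,0)\le4M^2$ and $|g_j(\beta,T_j)|\le\bar T$.*
3. *$g_j(\beta,T_j)\ge2\bar T$ on the left wall, and $g_j(\beta,T_j)\le-2\bar T$ on the right wall.*

*Proof.* See Appendix A. ∎

Thus the force on $J$ points to the right when all higher positions are very close to even integers. It points strongly to the left when one of them is far from the even integers.

### 3.3. Coupling the Clusters

We now arrange for least squares fitting to reproduce (3.1) and (3.2). Let $h_0,\dots,h_{n+1}$ and $\omega_1,\dots,\omega_n$ be positive functions of a parameter $H$ such that
$$
\theta_j:=\kappa h_{j-1}/h_j\to0,\qquad \omega_j\to0\qquad\text{as }H\to\infty .
$$
Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to this limit and are uniform in the positions.

In cluster $j$, split each triple node $i$ into $i,\ i+\omega_j,\ i+2\omega_j$, and call the resulting nodes $\xi_{jk}$. From now on, gaps refer to these nodes. For $1\le i\le q$, *gate $i$* is the gap $[2i,2i+\omega_j]$.

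Obtain labels $\eta_{jk}$ from $\bar\eta_{jk}$ by adding $d_{ji}$ at the left end of gate $i$ and $-d_{ji}$ at its right end. The numbers $d_{ji}=O(1)$ will be chosen later.

Let
$$
\sigma_j=(-1)^j,\qquad a_0=0,\quad a_j=a_{j-1}+h_j/\theta_j,\qquad \ell_j(x)=\sum_{l=1}^j\sigma_l(x-a_l).
$$
The data are
$$
x_{jk}=a_j+h_j\xi_{jk},\qquad y_{jk}=\ell_{j-1}(x_{jk})+\sigma_jh_j\eta_{jk}\qquad(1\le j\le n,\ 1\le k\le M), \tag{3.3}
$$
together with the point $(a_{n+1},\ell_n(a_{n+1}))$. If $m>Mn+1$, we add inputs $x_{11}-1,\ x_{11}-2,\dots$ with label zero. These never activate a neuron and will be ignored.

Write $b_j=a_j+h_j\beta_j$ with $\boldsymbol\beta\in(J^+)^n$. Each of $U_1,\dots,U_n$ is then nonempty, so the least squares coefficients $\mathbf c^*(\mathbf b)$ are unique. Put $F(\mathbf b)=\mathcal L(\mathbf b,\mathbf c^*(\mathbf b))$.

For $\beta_j$ in gap $p$, let $S_j$ be the sum of the residuals at all inputs greater than $x_{jp}$, and let
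$$
\Phi_j=c_jS_j/h_j .
$$
By (2.1), $\dot\beta_j=\Phi_j$ in the interior of a gap. At a node, $\dot\beta_j$ is a convex combination of the values of $\Phi_j$ for the two adjacent gaps.

To tune the gates we need a version of $g_j$ that is accurate to second order in $\theta_j$. Put $\nu_{jk}=1-\theta_j\phi(\beta-\xi_{jk})$ and define
$$
\hat g_1(\beta,T)=\sum_{k>p}(\xi_{1k}-\beta-\eta_{1k})-T,\qquad 
\hat g_j(\beta,T)=\sum_{k\le p}\nu_{jk}(\eta_{jk}-\nu_{jk}v)\quad(j\ge2),
$$
where $v$ solves
$$
\sum_k\nu_{jk}\big(\nu_{jk}v+\phi(\xi_{jk}-\beta)-\eta_{jk}\big)=T. \tag{3.4}
$$
For fixed $p$, these functions are affine in the labels and in $T$. They are smooth in all their arguments near $\theta_j=0$, where they reduce to
$$
\sum_{k\le p}\eta_{jk}+\pi_j\Big(\sum_{k>p}(\xi_{jk}-\beta)-T\Big). \tag{3.5}
$$
Hence $\hat g_j=g_j+d_{ji}+o(1)$ on gate $i$, and $\hat g_j=g_j+o(1)$ on every other gap. The bounds on $g_j$ in Lemma 3.3 hold on the split gaps up to $o(1)$.

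**Proposition 3.4.** *Let $e_j=\theta_j^2+\sum_{l=j+1}^{n+1}\theta_l+\sum_{l=j+1}^{n}\omega_l$. For $\boldsymbol\beta\in(J^+)^n$ and $\mathbf c=\mathbf c^*(\mathbf b)$,*
$$
c_j=\sigma_j+o(1),\qquad \Phi_j=(1+o(1))\big(\hat g_j(\beta_j,T_j)+O(e_j)\big).
$$

*Proof.* See Appendix B. ∎

Proposition 3.4 shows that the coupling acts almost entirely in one direction. A cluster exerts a force of order one on its smaller neighbour, but feels a reaction of relative size only $O(\theta_j^2)$.

## 4. Limits of Avoidance

One iteration of ANLS [1, Section 4] forms candidates by moving a single bias across a single input, and solves the least squares problem for $\mathbf c$ at each candidate. It accepts the candidate of smallest loss if this is a strict improvement, and stops otherwise.

A bias that lands between two consecutive inputs, with no other bias between them, is placed at their midpoint. This is our reading of rule 6 of [1]. The rules for neighbouring biases, dead neurons and the ends of the data play no role in our examples.

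**Theorem 4.1.** *Let $n,q\ge1$ and $m\ge(6q+5)n+1$. There exist $m$ data and $n$ initial biases on which ANLS performs at least $q^n$ iterations, however ties are broken. All inputs, labels and initial biases are integers of $O(n^3\log m)$ bits, with an absolute implied constant.*

*Proof.* See Appendix E. ∎

*Remark 1.* Taking $q=2$ gives $2^n$ iterations on an input of size polynomial in $n$. No implementation of the individual iterations can therefore make ANLS a polynomial-time algorithm.

*Remark 2.* For $m\ge24n$ the theorem gives at least $(m/12n)^n$ iterations. A run whose biases stay at midpoints cannot repeat a pattern, so it has at most $(3m/n)^n$ iterations. Among such runs the lower bound is again sharp up to the constant in the base.

## 5. Conclusion

We determined the worst-case number of plateaux for univariate two-layer ReLU networks up to a constant in the base. It has the same order as the number of all activation patterns. The same construction shows that ANLS can need exponentially many iterations, although it changes the pattern at every one.

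The examples are adversarial. Those of Theorems 3.1 and 3.2 use an enormous range of scales, and we do not claim polynomial bit length for them. Their drops are large compared with the variation of the loss on the plateaux, but not compared with the total loss. We leave open how many plateaux can occur for equidistant inputs or noisy labels.

## Appendix A. Proof of Lemma 3.3

On a gap $p$ of unit length we have $A'=p$ and $B'=p-M$, and $G$ is affine. Thus
$$
\Omega''=2p(M-p)/M\in[0,M/2],
$$
and $\Omega'$ differs from its mean over the gap by at most $M/4$.

On inner unit gaps that mean is $\pm M$. So $\Omega$ is monotone on each of them, with $\frac34M\le|\Omega'|\le\frac54M$. It follows that, on $J$,
$$
\operatorname{dist}(\beta,2\mathbb Z)\le\Omega(\beta)\le\min\{M,\ 2M\operatorname{dist}(\beta,2\mathbb Z)\}.
$$
Also $2M^2\le A\le3M^2$ on $[0,2q+2]$. Downward induction in (3.2) gives $\kappa D_j\le T_j\le CD_j$ and $T_j\le(4M\kappa)^{n-j}$. This proves part 1.

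On unit gaps $\sum_{k\le p}\bar\eta_{jk}=G_j'$, and therefore
$$
g_1(\beta,0)=G_1'+B,\qquad g_j(\beta,0)=\frac{M-p}{M}A-\Omega'\quad(j\ge2). \tag{A.1}
$$
On inner unit gaps the first expression equals $B\in[1,M^2]$. The second lies in $[2M-\frac54M,\ 3M^2+\frac54M]\subset[1,4M^2]$.

At a triple node, (3.1) is affine in $p$. Its values on the two degenerate gaps thus lie between its values on the adjacent unit gaps. Since $0\le\pi_jT_j\le\bar T$ and $4M^2\le\bar T$, part 2 follows.

Finally, (A.1) gives $g_j(\beta,0)\ge4\bar T-M/4$ on the left wall and $g_j(\beta,0)\le-4\bar T+4M^2$ on the right wall. These bounds imply part 3. ∎

## Appendix B. Proof of Proposition 3.4

Put $b_{n+1}=a_{n+1}$. Let $N_1,\dots,N_{n+1}$ be the hat functions on $[b_1,b_{n+1}]$ with nodes $b_1,\dots,b_{n+1}$, extended by zero to the left of $b_1$. On the data, the networks with biases $\mathbf b$ form the span of $N_2,\dots,N_{n+1}$. The least squares residual is therefore orthogonal to these functions.

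Since $b_j-b_{j-1}=h_j/\theta_j+O(h_j)$ for $j\ge2$, we have
$$
\begin{gathered}
N_{j-1}(x_{jk})=\theta_j\phi(\beta_j-\xi_{jk})+O(\theta_j^2),\qquad N_{j+1}(x_{jk})=O(\theta_{j+1}^2),\\
N_j(x_{jk})=\nu_{jk}+O(e_j),
\end{gathered} \tag{B.1}
$$
where $\nu_{jk}$ is evaluated at $\beta_j$. For $j=1$, the last two formulas hold when $\xi_{1k}\ge\beta_1$.

**Residuals.** Define $v_1,\dots,v_{n+1}$ by $f(b_j)-\ell_{j-1}(b_j)=\sigma_jh_jv_j$, so that $v_1=0$. Put $Z=1+\max_j|v_j|$. On $[b_j,b_{j+1}]$,
$$
f-\ell_j=\sigma_jh_j(v_j-\beta_j)N_j+\sigma_{j+1}h_{j+1}v_{j+1}N_{j+1}. \tag{B.2}
$$
Write the residual at $x_{jk}$ as $\sigma_jh_j\rho_{jk}$. By (3.3) and (B.2), with the hat functions evaluated at $x_{jk}$,
$$
\rho_{jk}=\begin{cases}
v_jN_j-\dfrac{\theta_j}{\kappa}(v_{j-1}-\beta_{j-1})N_{j-1}-\eta_{jk},&\xi_{jk}<\beta_j,\ j\ge2,\\[2mm]
(v_j-\beta_j)N_j-\dfrac{\kappa}{\theta_{j+1}}v_{j+1}N_{j+1}+\xi_{jk}-\eta_{jk},&\xi_{jk}\ge\beta_j .
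\end{cases}
$$
Also $\rho_{1k}=-\eta_{1k}$ when $\xi_{1k}<\beta_1$. In every case (B.1) yields
$$
\rho_{jk}=\nu_{jk}v_j+\phi(\xi_{jk}-\beta_j)-\eta_{jk}+O(e_jZ). \tag{B.3}
$$

**Normal equations.** Set $\hat T_n=0$. For $2\le j\le n$, set
$$
\hat T_{j-1}=\frac{h_j}{h_{j-1}}\sum_k\rho_{jk}N_{j-1}(x_{jk})=\kappa\sum_k\rho_{jk}\,\phi(\beta_j-\xi_{jk})+O(\theta_jZ). \tag{B.4}
$$
For $2\le j\le n$, divide the normal equation for $N_j$ by $\sigma_jh_j$. Cluster $j-1$ contributes $O(\theta_j^3Z)$. The data to the right of cluster $j$ contribute $-\hat T_j$, because $\sigma_{j+1}=-\sigma_j$. Hence
$$
\sum_k\nu_{jk}\rho_{jk}=\hat T_j+O(e_jZ). \tag{B.5}
$$
The normal equation for $N_{n+1}$ gives $v_{n+1}=o(1)Z$.

Now insert (B.3) into (B.4) and (B.5). The corrections $\pm d_{ji}$ sum to zero, and their sum against $\phi(\beta_j-\xi_{jk})$ is $O(\omega_j)$. Moreover $\theta_j+\omega_j+e_j=O(e_{j-1})$. We obtain
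$$
\begin{aligned}
Mv_j+B(\beta_j)&=\hat T_j+O(e_{j-1}Z),\\
\hat T_{j-1}&=\kappa\big(v_jA(\beta_j)-G(\beta_j)\big)+O(e_{j-1}Z).
\end{aligned}
$$
Eliminating $v_j$ shows that the $\hat T_j$ satisfy the recursion (3.2) with error $O(e_{j-1}Z)$. By downward induction,
$$
\hat T_j=T_j+O(e_jZ).
$$
The $T_j$ are bounded on $(J^+)^n$, so $v_j=O(1)+o(1)Z$ for every $j$. This forces $Z=O(1)$.

The slope of (B.2) is therefore $O(\theta_{j+1})$. This slope equals $\sum_{l\le j}(c_l-\sigma_l)$, so $c_j=\sigma_j+o(1)$.

**Forces.** Let $j\ge2$. By (B.3) and (B.5), $v_j$ is within $O(e_j)$ of the solution of (3.4) with $T=T_j$. The function $\sum_{l\ge j}N_l$ is orthogonal to the residual. It equals $1$ on $[b_j,b_{n+1}]$ and equals $N_j$ to the left of $b_j$. Consequently
$$
\frac{S_j}{\sigma_jh_j}=-\sum_{k\le p}\nu_{jk}\rho_{jk}+O(e_j)=\hat g_j(\beta_j,T_j)+O(e_j).
$$
For $j=1$, the identity $\sum_{l\ge1}N_l=1$ on $[b_1,b_{n+1}]$ and the normal equations give
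$$
\frac{S_1}{\sigma_1h_1}=\sum_{k>p}\rho_{1k}N_1(x_{1k})-\hat T_1=\hat g_1(\beta_1,T_1)+O(e_1).
$$
Multiplying by $c_j\sigma_j=1+o(1)$ completes the proof. ∎

## Appendix C. Proof of Theorem 3.1

We first choose waiting times, then the parameter $H$, and finally a scale factor $\Lambda$.

**Step 1: Tuning the gates.** Define numbers independent of $H$ by
$$
\tau_0=1+1/\varepsilon,\qquad \delta_j=e^{-2M\tau_{j-1}},\qquad \tau_j=4q+2+2q/\delta_j\qquad(1\le j\le n).
$$
Take $h_j=H^{2^j}$ and $\omega_j=H/h_j$. Then $\theta_j=\kappa/h_{j-1}$, and
$$
e_j=O(1/h_j)=o(\omega_j). \tag{C.1}
$$

For each $j$, choose $d_{j1},\dots,d_{jq}$ so that
$$
\hat g_j(2i+\omega_j,0)=\delta_j\omega_j\qquad(1\le i\le q),
$$
where $p$ is the index of gate $i$. By (3.5), this is a linear system whose matrix tends to the identity and whose right-hand side is bounded. For large $H$ it has a solution with $d_{ji}=O(1)$, as required.

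On a gate, $\partial_\beta\hat g_j(\beta,0)=-\pi_j(M-p)+o(1)\in[-M,0]$. Hence, on gate $i$,
$$
\delta_j\omega_j\le\hat g_j(\beta,0)\le\delta_j\omega_j+M(2i+\omega_j-\beta). \tag{C.2}
$$

**Step 2: Estimates at the least squares coefficients.** Let $H$ be large, $\mathbf c=\mathbf c^*(\mathbf b)$, and $\boldsymbol\beta\in(J^+)^n$ with $\beta_{j+1},\dots,\beta_n\in J$. We claim the following.

- **(V1)** $\Phi_j>0$ on the left wall and $\Phi_j<0$ on the right wall.
- **(V2)** If $j<n$ and $p\ge3$, then $\Phi_j<K-(\kappa/M)\operatorname{dist}(\beta_{j+1},2\mathbb Z)$.
- **(V3)** Suppose that $\beta_{j+1},\dots,\beta_n$ lie in gates. Then $\frac12<\Phi_j<K$ on inner gaps other than gates. On gate $i$,
$$
\tfrac12\delta_j\omega_j<\Phi_j<2\big(\delta_j\omega_j+M(2i+\omega_j-\beta_j)\big).
$$
- **(V4)** If all $n$ positions lie in the interiors of gates, then $F-Q_0+1<\varepsilon h_1^2/16$.

By Proposition 3.4, outside the gates we have $\Phi_j=g_j(\beta_j,0)-\pi_jT_j+o(1)$. On a gate, (C.2) gives $\Phi_j=-\pi_jT_j+o(1)$. Since $\pi_j\ge1/M$ and $\bar T\ge\kappa$, Lemma 3.3 yields (V1) and (V2).

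Under the hypothesis of (V3) we have $D_j\le e_j$, and so $T_j=O(e_j)$. By (C.1),
$$
\Phi_j=(1+o(1))\big(\hat g_j(\beta_j,0)+o(\omega_j)\big).
$$
Now (V3) follows from Lemma 3.3 and (C.2).

For (V4), note that (V3) gives $S_j=O(h_j\omega_j)=O(H)$ for all $j$. Extend any $\psi\in V$ to a function that vanishes on $(-\infty,b_1]$ and is affine on each $(b_j,b_{j+1}]$, where $b_{n+1}=a_{n+1}$. Each of these intervals contains inputs at relative distance $o(1)$ from both of its ends. The jump $\zeta_j$ of $\psi$ at $b_j$ therefore satisfies $|\zeta_j|\le4\|\psi\|$.

The function $\psi-\sum_j\zeta_j\mathbf 1_{x>b_j}$ is a network with biases $\mathbf b$, so it is orthogonal to $\mathbf r$. Thus
$$
\langle\mathbf r,\psi\rangle=\sum_j\zeta_jS_j=O(H)\|\psi\| .
$$
By (2.3), $F-Q_0=O(H^2)$. Since $h_1^2=H^4$, (V4) follows.

Fix such an $H$. For each $p$, the inequalities (V1)–(V3) are strict inequalities between continuous functions on compact sets. They therefore remain true whenever $\|\mathbf c-\mathbf c^*(\mathbf b)\|$ is sufficiently small.

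**Step 3: Fast relaxation of the coefficients.** The final data are obtained by multiplying all inputs and labels by a large number $\Lambda$. We continue to use the unscaled biases and loss, which does not affect Definition 2.1. In these variables the equation for $\mathbf b$ is unchanged, while
$$
\dot{\mathbf c}=-\Lambda^2\nabla_{\mathbf c}\mathcal L,\qquad 
\dot{\mathcal L}=-\|\dot{\mathbf b}\|^2-\Lambda^2\|\nabla_{\mathbf c}\mathcal L\|^2 . \tag{C.3}
$$
Let $I_j$ be the interval corresponding to $\frac14<\beta_j<\frac34$.

On $(J^+)^n$ the function $F$ is Lipschitz, and $\mathcal L(\mathbf b,\cdot)$ is strongly convex with a uniform constant $\lambda>0$. Since the loss is nonincreasing, $\mathbf c$ and $\dot{\mathbf b}$ are bounded independently of $\Lambda$ while $\boldsymbol\beta\in(J^+)^n$. The excess $E=\mathcal L-F$ then satisfies
$$
\dot E\le-2\lambda\Lambda^2E+C',\qquad E\ge\tfrac\lambda2\|\mathbf c-\mathbf c^*(\mathbf b)\|^2,
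$$
with $C'$ independent of $\Lambda$.

Put $t_0=1/\Lambda$ and take $\Lambda$ large. Then $\boldsymbol\beta(t_0)\in(0,1)^n$ for every trajectory in the theorem. Moreover, $E<1$ and (V1)–(V3) hold from time $t_0$ until $\boldsymbol\beta$ leaves $(J^+)^n$.

By (V1) and downward induction on $j$, no $\beta_j$ can leave $J$. So $\boldsymbol\beta(t)\in J^n$, and these estimates hold, for all $t\ge t_0$.

**Step 4: Resetting a bias.** Suppose that, after time $t_0$, $\beta_{j+1}$ crosses $[2i-1,2i]$ with velocity between $\frac12$ and $K$, arriving at time $t^*$. We claim that $\beta_j(t^*)<1$.

The crossing takes time at least $1/K$. For $0\le u\le1/K$ we thus have $\operatorname{dist}(\beta_{j+1}(t^*-u),2\mathbb Z)\ge u/2$. If $\beta_j>0$ on $(t^*-u,t^*]$, then (V2) gives
$$
\beta_j(t^*)-\beta_j(t^*-u)\le Ku-\frac{\kappa u^2}{4M}=Ku-M(Ku)^2 .
$$
For $u=1/K$ the right-hand side is $1-M<-(2q+1)$, which is impossible within $J$. So $\beta_j$ vanishes somewhere in $(t^*-1/K,t^*]$. Applying the inequality from its last zero gives $\beta_j(t^*)\le1/(4M)<1$.

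**Step 5: Counting.** Call $t^*\ge t_0$ a *start for $j$* if $\beta_j(t^*)<1$ and every $\beta_l$ with $l>j$ stays in the interior of a gate during $(t^*,t^*+\tau_j]$. The time $t_0$ is a start for $n$.

After a start for $j$, (V1) and (V3) show that $\beta_j$ increases strictly until it reaches $2q+1$. It spends time at most $4q+2$ outside the gates and at most $2/\delta_j$ in each gate. It therefore arrives by time $t^*+\tau_j$.

The time spent in each gate is at least
$$
\int_0^{\omega_j}\frac{dz}{2(\delta_j\omega_j+Mz)}=\frac1{2M}\log\Big(1+\frac M{\delta_j}\Big)>\tau_{j-1}.
$$
If $j\ge2$, this bound and Step 4 show that each of the $q$ times at which $\beta_j$ enters a gate is a start for $j-1$.

By induction, for every $(i_1,\dots,i_n)\in\{1,\dots,q\}^n$ there is a start for $1$ after which each $\beta_l$ with $l\ge2$ is in gate $i_l$. Let $[t',t'']$ be the subsequent interval during which $\beta_1$ crosses gate $i_1$. Put $t_-=t'+\frac12$ and $t_+=t''-\frac12$. Then $t_+-t_->1/\varepsilon$, and no bias touches an input during $[t_-,t_+]$.

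By (V3), $\beta_1$ covers the last $\frac14$ of distance before the gate within $[t'-\frac12,t']$. It covers the first $\frac14$ after the gate within $[t'',t''+\frac12]$. By (C.3), each of these passages lowers the loss by at least
$$
h_1^2\int\dot\beta_1^2\,dt\ge h_1^2/8 .
$$
On the other hand, (V4) and $E<1$ give $\mathcal L(t_-)-Q_0<\varepsilon h_1^2/16$. So $[t_-,t_+]$ is an $\varepsilon$-plateau. These $q^n$ plateaux have different patterns, and hence are disjoint.

Finally, let $m\ge24n$. The choice $q=\lceil m/(12n)\rceil$ satisfies
$$
(6q+5)n+1\le m/2+11n+1\le m,
$$
which gives the lower bound on $P_\varepsilon(n,m)$. The upper bound follows from Proposition 2.2 and $\binom{m+n}{n}\le(e(m+n)/n)^n\le(3m/n)^n$. ∎

## Appendix D. Proof of Theorem 3.2

**(a)** We use the following standard fact [6, §7]. Suppose that the right-hand side of a differential inclusion is upper semicontinuous with nonempty compact convex values. Suppose also that all solutions from a given point stay in a bounded set on a compact time interval. Then every sequence of Euler polygons from that point, with steps tending to zero, has a subsequence converging uniformly on that interval to a solution.

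By (2.2), this applies to (2.1) on $[0,t_0+\tau_n+1]$. That interval contains all the plateaux and drops found in Appendix C. The conditions of Definition 2.1 are preserved under sufficiently small uniform perturbations of a path. A sequence of learning rates tending to zero for which the conclusion fails would therefore contradict Appendix C.

**(b)** Use the same construction, with inputs and labels multiplied by $\Lambda$. We have $b_j/a_j=1+O(\theta_j)$. So $H$ may be chosen such that (V1)–(V3) also hold with $\Phi_j$ replaced by $(b_j/a_j)^4\Phi_j$.

While $w_j>0$, put
$$
b_j=\frac{\tilde b_j}{\Lambda w_j},\qquad c_j=\tilde c_jw_j,\qquad z_j=\frac{w_j}{\Lambda},\qquad \gamma_j=\frac{\Lambda^{-2}+b_j^2}{z_j^2}.
$$
The training loss is then $\Lambda^2\mathcal L(\mathbf b,\mathbf c)$. Initialize in the nonempty open set
$$
\tfrac14<\beta_j<\tfrac34,\qquad \|\mathbf c\|<R,\qquad |w_jb_j-\Lambda a_j^2|<1 .
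$$
The chain rule and the Cauchy–Schwarz inequality give
$$
\begin{aligned}
\dot b_j&=\gamma_j\,c_j\sum_k\chi_{jk}r_k+\frac{b_jc_j}{z_j^2}\,\partial_{c_j}\mathcal L,\\
-\dot{\mathcal L}&\ge\sum_j\Big(\frac{\dot b_j^2}{\gamma_j}+\Lambda^4z_j^2(\partial_{c_j}\mathcal L)^2\Big).
\end{aligned} \tag{D.1}
$$

As before, $\mathbf c$ is bounded independently of $\Lambda$ while $\boldsymbol\beta\in(J^+)^n$. By the homogeneity of $\phi$, the quantity $w_j^2+\tilde b_j^2-\tilde c_j^2$ is conserved (see [4]). After division by $\Lambda^4$, it equals
$$
z_j^2(\Lambda^{-2}+b_j^2)-\frac{c_j^2}{\Lambda^6z_j^2},
$$
and its initial value tends to $a_j^4$ as $\Lambda\to\infty$. Hence $z_j$ stays bounded away from zero, $z_jb_j\to a_j^2$, and $\gamma_j\to(b_j/a_j)^4$, all uniformly in time.

It follows from (D.1) that $\dot{\mathbf b}$ is bounded independently of $\Lambda$, and that the differential inequality for $E$ in Step 3 still holds. For $t\ge t_0$, therefore, $\mathbf c-\mathbf c^*(\mathbf b)$ and $\nabla_{\mathbf c}\mathcal L$ tend to zero uniformly as $\Lambda\to\infty$.

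For large $\Lambda$, the velocities in (D.1), divided by $h_j$, thus satisfy (V1)–(V3), and $\gamma_1\le2$. The rest of Appendix C applies without change, except that each drop is now at least $h_1^2/16$. By (V4), this suffices. ∎

## Appendix E. Proof of Theorem 4.1

Use the data (3.3) with
$$
h_j=H^j,\qquad \omega_j=H^{-3j},\qquad d_{ji}=0,
$$
and let $H$ be large. Start from $\beta_j=\frac12$ for all $j$.

A *state* is a vector $\boldsymbol\beta$ of midpoints of inner gaps. The possible values of $\beta_j$ are $\frac12$ and
$$
i+\tfrac12\omega_j,\qquad i+\tfrac32\omega_j,\qquad i+\tfrac12+\omega_j\qquad(1\le i\le2q).
$$
Call the smallest of these the *first* position and the largest the *last*. A move between $i+\frac12\omega_j$ and $i+\frac32\omega_j$ is *short*. Every move of $\beta_j$ has length at least $\omega_j$.

**Improving moves.** Away from the inputs, $\partial F/\partial b_j=-c_j^*S_j$. Moving $\beta_j$ to $\beta_j'$ therefore lowers $F$ by
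$$
h_j^2\int_{\beta_j}^{\beta_j'}\Phi_j\,d\beta,\qquad\text{where }\ \Phi_j=g_j(\beta,T_j)+o(1) \tag{E.1}
$$
by Proposition 3.4. The signal $T_j$ is constant during the move.

A move into a wall covers length $\frac12+o(1)$ in $J$ and length $\frac12$ in the wall. By Lemma 3.3, it raises $F$ by at least $h_j^2(\bar T/2-o(1))$. So ANLS passes only through states. It terminates, because there are finitely many states and $F$ decreases strictly.

Call bias $j$ *free* if every $\beta_l$ with $l>j$ has the form $2i+\frac12\omega_l$ or $2i+\frac32\omega_l$. Lemma 3.3 gives two cases.

- If bias $j$ is free, then $T_j=o(1)$, and $\Phi_j\ge\frac12$ on inner gaps. Its only improving move is to the right, and this move is available unless it is in the last position.
- Otherwise $D_j\ge\frac13$, and $\Phi_j\le4M^2-\kappa/(3M)+o(1)\le-\frac12$ on inner gaps. Its only improving move is to the left, and this move is available unless it is in the first position.

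By (E.1), a short move of bias $j$ gains $O(H^{-j})$. Any improving move of bias $j-1$ gains at least $\frac12H^{-(j-1)}$. Since ANLS takes the best move, we conclude:

> $(*)$ When bias $j\ge2$ makes a short move, bias $j-1$ has no improving move.

**Counting.** A *sweep of $j$* is a stretch of the run during which all higher biases stay at midpoints of gates and $\beta_j$ goes from the first position to the last. Bias $n$ is always free, so the whole run is a sweep of $n$.

During a sweep of $j$, bias $j$ moves only to the right and visits every position. Let $j\ge2$ and $1\le i\le q$.

When bias $j$ makes its short move near $2i-1$, bias $j-1$ is not free. By $(*)$, it is then in the first position. It stays there until $\beta_j$ reaches $2i+\frac12\omega_j$, because it is not free in the meantime.

The next move of bias $j$ is short. By $(*)$, bias $j-1$, which is now free, reaches the last position before that move is made. Thus every sweep of $j$ contains a sweep of $j-1$ for each of its $q$ gates.

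By induction, ANLS visits all $q^n$ states in which every bias is at the midpoint of a gate. None of these is the initial state, so there are at least $q^n$ iterations.

**Bit length.** In this paragraph all implied constants are absolute. We have $h_j/\theta_j=H^{j+1}/\kappa$, and the numbers $3M(2M^2-1)\bar\eta_{jk}$ are integers of size $m^{O(n)}$.

Multiply all inputs, labels and biases by $6\kappa M(2M^2-1)H^{2n}$, which does not change the run. All inputs, labels and gap midpoints become integer polynomials in $H$ of degree $O(n)$, with coefficients of size $m^{O(n)}$. The inputs have their intended order once $H\ge m^{O(1)}$.

Consider any state or candidate, and let $\mathbf A$ be the matrix with entries $\phi(x_k-b_j)$. Then
$$
2F=\frac{\det\big([\mathbf A,\mathbf y]^T[\mathbf A,\mathbf y]\big)}{\det(\mathbf A^T\mathbf A)} .
$$
The denominator is positive, and both determinants have order at most $n+1$. Every comparison of two such losses is therefore decided by the sign of an integer polynomial in $H$ with coefficients of size $m^{O(n^2)}$.

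By Cauchy's root bound, the sign of an integer polynomial is constant once $H$ exceeds one plus the largest absolute value of its coefficients. Hence there is an integer $H=m^{O(n^2)}$ at which every comparison has the same outcome as for arbitrarily large $H$. For this $H$, ANLS performs at least $q^n$ iterations, and all the numbers defining the instance have $O(n^3\log m)$ bits. ∎
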